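# Competitive Algorithms for k-Anonymity under Inserts, Deletes and Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggarwal et al. (2005) gave an $O(k)$-approximation algorithm for making one table $k$-anonymous, and asked for an extension to tables that change and are released repeatedly. We study this question online, for arbitrary sequences of inserts, deletes and updates that do not depend on the algorithm's random choices. The whole history published under a pseudonym must be $k$-anonymous.

Suppose first that a pseudonym can be replaced by an unlinkable one at a price $\Delta$. For tables of at most $n$ rows, we give a randomized polynomial-time algorithm whose expected cost is $O(k\log n)$ times the optimum in hindsight, for every $\Delta$ and any number of releases. For $n\ge 4k^3$ and suitable $\Delta$, every online algorithm has ratio $\Omega(\log n+k\log n/\log(k\log n))$, whatever its running time.

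If pseudonyms are permanent, an online algorithm may have to suppress 99% of the entries when 1% would suffice in hindsight. It can still reveal, in time $n^{O(k)}$ per column, an expected $\Omega(1/(k\log n\log M))$ fraction of what the best $2k$-anonymous solution reveals. Here $M$ is the total number of columns released, known in advance. This fraction is optimal when $n\ge 8k^2$ and $n^k\le M\le 2^{n^{1/4}}$.

**Keywords:** Anonymity, Online Algorithms, Repeated Releases

## 1. Introduction

Few collections of personal data are published only once. A registry gains and loses members, their attributes change, and researchers want to follow individual records over time. A single release is *$k$-anonymous* if each row is identical, on the quasi-identifying attributes, to at least $k-1$ other rows (Samarati, 2001; Sweeney, 2002). Imposing this condition on each release separately is not enough. In the following example, an adversary knows which clinic each patient attended in each month.

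| Pseudonym | Clinic (January) | Diagnosis (January) | Clinic (February) | Diagnosis (February) |
|---|---|---|---|---|
| P1 | North | Fracture | North | Migraine |
| P2 | North | Bronchitis | South | Sprain |
| P3 | South | Migraine | North | Burn |
| P4 | South | Sprain | South | Bronchitis |

Each month is 2-anonymous, yet the two clinics together identify every patient. The publisher can suppress February's clinics, or can release February under new pseudonyms. The first remedy loses values, and the second loses the connection between the months. Suppressing January's clinics would also have worked, but by February they are public.

For a single table, minimizing the loss is NP-hard (Meyerson and Williams, 2004). Aggarwal, Feder, Kenthapadi, Motwani, Panigrahy, Thomas, and Zhu (2005) obtained an $O(k)$-approximation from the graph of pairwise distances between rows, and showed that this graph supports no better ratio. The ratio $O(\log k)$ is possible in time $n^{O(k)}$ (Park and Shim, 2007; Gionis and Tassa, 2009).

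Aggarwal et al. ended by asking how to accommodate inserts, deletes and updates. Much work has since identified attacks on repeated releases and conditions that prevent them (Byun, Sohn, Bertino, and Li, 2006; Pei, Xu, Wang, Wang, and Wang, 2007; Xiao and Tao, 2007; Fung, Wang, Fu, and Pei, 2008; Li and Zhou, 2008). The condition we use comes from location privacy. It is a form of the *historical $k$-anonymity* of Bettini, Wang, and Jajodia (2005), with pseudonyms changed in groups as in Beresford and Stajano (2003).

We know of no earlier algorithm for arbitrarily changing tables whose loss is provably close to that of the best safe sequence of releases. This paper gives such algorithms, together with lower bounds that match or nearly match them.

## 2. Model and Results

Fix $k\ge2$. At each time $t=1,\dots,T$ we receive a table with $m$ quasi-identifying attributes and one row for each individual in a set $V_t$, where $k\le|V_t|\le n$. Consecutive tables may differ arbitrarily, both in their individuals and in their values.

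Generalization is as in Aggarwal et al. (2005). Attribute $j$ has nested partitions of its domain at levels $0,\dots,l_j$, from singletons to the whole domain. Replacing a value by its part at level $h$ costs $h/l_j$. Suppression is the case $l_j=1$, and we call a suppressed entry a *star*.

Every row is published in generalized form under a *pseudonym*. A pseudonym belongs to one individual and is used during one interval of consecutive releases. Its *trace* consists of this interval and the generalized rows published under it. A sequence of releases is *$k$-anonymous* if every trace that occurs is shared by at least $k$ pseudonyms. We call pseudonyms with the same trace *twins*. Each pseudonym costs $\Delta\ge0$, a parameter that measures the value of keeping a record connected over time.

**Dynamic k-Anonymity:** *Given $k$, $\Delta$ and a sequence of tables, produce a $k$-anonymous sequence of releases that minimizes the total generalization cost plus $\Delta$ times the number of pseudonyms.*

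The static problem is the case $T=1$, $\Delta=0$. Let $OPT$ be the optimal cost. An *online* algorithm must publish each release before it sees the next table. It is *$c$-competitive* if its expected cost is at most $c\cdot OPT$ on every sequence fixed in advance.

The owners of twins cannot be told apart by their quasi-identifiers, even if the adversary knows these at all times. The model does presume that the adversary cannot match a retired pseudonym with its replacement. This can fail, for example when the sensitive attribute is distinctive and persistent. We therefore also study the case in which all records of an individual can always be linked.

In that case we allow suppression only. There is a known population of $n$ individuals, any of whom may be absent at any time. Fully suppressed rows are omitted from the release, so an absent row looks the same as a row of stars. The releases together form a table with $M=mT$ columns, and the trace of an individual is his or her row in it.

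**Dynamic k-Anonymity with Permanent Pseudonyms:** *Reveal as many entries as possible, subject to the condition that every trace with a revealed entry is shared by at least $k$ individuals.*

Our main result is a polynomial-time $O(k\log n)$-competitive algorithm for Dynamic $k$-Anonymity. The ratio does not depend on $T$, $m$, $\Delta$ or the hierarchies. If the whole sequence is known in advance, the same method gives an $O(k)$-approximation.

For $n\ge4k^3$ and suitable $\Delta$, we show that every online algorithm has ratio
$$\Omega\Big(\log n+\frac{k\log n}{\log(k\log n)}\Big),$$
even with one binary attribute and updates only. Our ratio is therefore optimal up to a constant for every fixed $k$. In general, a gap of $O(\log(k\log n))$ remains. The factor $k$, which Aggarwal et al. found to be a limit of the graph representation, is here a limit on all online algorithms, with no complexity assumption. Randomization is also necessary, since deterministic algorithms have ratio $\Omega(n/k)$.

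With permanent pseudonyms, we show that an online algorithm can be forced to suppress almost everything on sequences where almost nothing need be suppressed. This is why the second problem counts revealed entries. Against the best $K$-anonymous solution, for $K\ge k$ and known $M$, we obtain the ratio
$$O\Big(\frac{K}{K-k+1}\,k\log n\log M\Big)$$
in time $n^{O(k)}$ per column. We prove the lower bound $\Omega(k\log n\log M)$ when $n\ge2K^2$ and $n^k\le M\le2^{n^{1/4}}$. In that range, the bounds match if $k$ is fixed or $K\ge2k$.

Clustering with a charge for changes also appears in online graph repartitioning (Avin, Bienkowski, Loukas, Pacut, and Schmid, 2020) and in facility location in evolving metrics (Eisenstat, Mathieu, and Schabanel, 2014). In those problems a single point may move alone. Here a pseudonym can begin or end only together with $k-1$ others.

Section 3 proves the lower bounds for Dynamic $k$-Anonymity, and Section 4 gives the algorithm. Sections 5 and 6 do the same for permanent pseudonyms. Section 7 lists open problems. Logarithms are to base 2 unless written $\ln$, and $H_u=1+\frac12+\dots+\frac1u$, with $H_0=0$.

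## 3. Lower Bounds for Dynamic k-Anonymity

For the randomized bounds, it suffices to analyze deterministic algorithms on a random input (Yao, 1977). The *class* of a row at time $t$ is the set of rows whose current pseudonyms have the same trace up to $t$ as its own. It contains the owners of all twins of the row's current pseudonym, so it has at least $k$ members. An algorithm need not decide early who the twins are. It may keep a large class and split it later, and the proofs allow for this.

**Theorem 1** *For $n\ge4k^3$ there is a value of $\Delta$ for which every randomized online algorithm has competitive ratio $\Omega(k\log n/\log(k\log n))$. This holds with one binary attribute and no inserts or deletes.*

**Proof** Let $L\ge1$ be the largest integer with $k(4k^2L)^L\le n$. Then $L=\Omega(\log n/\log(k\log n))$. Put
$$\sigma=k^2L,\qquad Q=4\sigma,\qquad \Delta=kQL,\qquad n_0=kQ^L,$$
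so that $k\Delta/Q=\sigma\le\Delta$. Give $n_0$ rows hidden *addresses* in $\{1,\dots,Q\}^L$, uniformly at random subject to each address being used exactly $k$ times.

The input has one *stage* for each pair $(i,a)\in\{1,\dots,L\}\times\{1,\dots,Q\}$, in lexicographic order. A stage has two parts.

- The *noise* consists of $n_0$ releases. Each row in turn has value 1 while all other rows have value 0.
- The *probe* consists of $\Delta$ identical releases. A row has value 1 exactly when digit $i$ of its address is $a$.

**Cost in hindsight.** Group the rows by address and give each row a single pseudonym. The probes cost nothing, and each row receives $k$ stars in the noise of each stage. Thus $OPT\le n_0(\Delta+kQL)=2n_0\Delta$.

**Cost of an online algorithm.** Charge each pseudonym to the release in which it is first used. Fix a stage $(i,a)$ with $a\le Q/2$, and condition on the input up to the end of its noise. At least $n_0/2$ rows have digit $i$ at least $a$. We assign an expected cost of at least $\sigma/2$ within this stage to each such row $x$. Let $C$ be the class of $x$ at the end of the noise.

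Suppose that $|C|>\sigma$. If the pseudonym of $x$ began in this stage, assign its cost $\Delta\ge\sigma$ to $x$. Otherwise, all members of $C$ were published identically throughout the noise. A lone 1 cannot be revealed, so $x$ received a star for each member of $C$. Assign these stars to $x$.

Suppose now that $|C|\le\sigma$. Among rows with the same first $i-1$ digits, the remaining values $a,\dots,Q$ of digit $i$ are distributed in equal numbers and uniformly at random. These distributions are independent for different prefixes. So $x$ has value 1 in the probe with probability at least $1/Q$. Given that it does, any other row has value 1 with probability at most $1/(Q-a+1)\le2/Q$. Hence $x$ is the only member of $C$ with value 1 with probability at least
$$\frac1Q\Big(1-\frac{2\sigma}Q\Big)=\frac1{2Q}.$$

When this happens, consider the pseudonym of $x$ at the end of the noise and $k-1$ other twins of it. Their owners all lie in $C$. If these pseudonyms last through the probe, they all show stars throughout it. Otherwise, their owners all receive new pseudonyms during the probe. In either case the cost is at least $k\Delta$, and we assign it to $x$. Its expectation is at least $k\Delta/(2Q)=\sigma/2$.

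No cost is assigned twice. Costs in the noise are assigned to the row that incurs them, and costs in the probe are assigned to at most one row per class. The total expected cost is therefore at least
$$L\cdot\frac Q2\cdot\frac{n_0}2\cdot\frac\sigma2=\frac{kL\,n_0\Delta}8\ge\frac{kL}{16}\,OPT.\qquad■$$

For small $k$, a different input gives a better bound. It also separates randomized algorithms from deterministic ones.

**Theorem 2** *Let $n\ge2k+1$ and $\Delta=1$. Every randomized online algorithm has competitive ratio $\Omega(\log(n/k))$, and every deterministic one has ratio $\Omega(n/k)$. Both bounds hold with one binary attribute and no inserts or deletes.*

**Proof** Take $g$ groups of $k$ rows and one further row $z$, and put $n_0=gk+1$. Rows in the same group always agree. The input has $n_0$ windows of $L$ releases each, and in every window $z$ agrees throughout with some group.

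In hindsight, we can attach $z$ to that group for the window. This needs no stars. Between windows we renew the pseudonyms of $z$, its old group and its new group. So $OPT\le n_0+(2k+1)n_0\le3kn_0$.

Let $N_t\ge k-1$ be the number of other rows in the class of $z$ at time $t$. We use a potential with $\Phi_0=0$ and $0\le\Phi_t\le N_t/2$ that is an increasing function of $N_t$. The *net cost* of release $t$ is its cost minus $\Phi_t-\Phi_{t-1}$. The total cost is at least the sum of the net costs. There are three cases.

(a) If $z$ receives a new pseudonym, so does its whole class. The net cost is at least $N_t+1-N_t/2\ge k/2$.

(b) If $z$ keeps its pseudonym and is suppressed, then $N_t\le N_{t-1}$ and the net cost is at least $k$.

(c) If $z$ keeps its pseudonym and is revealed, its class gains no rows and loses all rows that disagree with $z$. The net cost is at least the resulting drop in potential, which is nonnegative.

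**Randomized algorithms.** Let $L$ be the largest integer with $k2^L+1\le n$, and let $g=2^L$. Each group repeats a different string from $\{0,1\}^L$ in every window. The values of $z$ are independent random bits. Put
$$\Phi_t=\frac k4\log\frac{N_t}{k-1}.$$
The first release falls under case (a). At any later release, with probability at least $1/2$, the new bit of $z$ agrees with at most half of the other rows in its class. The net cost is then at least $k/4$ in all three cases. So the expected cost is at least $kn_0L/8$, and the ratio is at least $L/24$.

**Deterministic algorithms.** Let $g=\lfloor(n-1)/k\rfloor$, $L=g-1$ and $\Phi_t=N_t/2$. The first release has all values 0. In each later release, give value 1 to one group that meets the current class of $z$, and value 0 to all other rows. In each window some group stays at 0, as required.

In case (c), some row leaves the class of $z$. The owners of the twins of its pseudonym at time $t-1$ leave with it, so $N_t\le N_{t-1}-k$. Every release thus has net cost at least $k/2$, and the ratio is at least $L/6$. ■

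## 4. Algorithm for Dynamic k-Anonymity

In this section the tables, the hierarchies and $\Delta$ are arbitrary.

**The Distances.** We use the edge weights of Aggarwal et al. (2005), separately at each time. For $x,y\in V_t$, let $w_t(x,y)=\sum_j h_j/l_j$, where $h_j$ is the lowest level at which their values of attribute $j$ lie in the same part. Three facts follow from the nesting of the partitions.

1. The function $w_t$ satisfies the triangle inequality.
2. If $x$ and $y$ are published identically at time $t$, then $x$ has generalization cost at least $w_t(x,y)$.
3. Rows $x_1,\dots,x_s$ can be made identical at a cost per row of at most $\sum_{i<s}w_t(x_i,x_{i+1})$.

For the last fact, generalize each attribute to the highest level needed by a consecutive pair.

**Definition 3 (Epochs and candidates)** *An epoch of an individual $x$ that starts at time $s$ has* radius *$\rho=\max\{\Delta,r\}$, where $r$ is the $w_s$-distance from $x$ to its $(k-1)$st nearest neighbor in $V_s\setminus\{x\}$. Its* candidates *at time $t\ge s$ are*
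$$A_t(x)=\Big\{y\in (V_s\cap\dots\cap V_t)\setminus\{x\}:\ \sum_{\tau=s}^t w_\tau(x,y)\le\rho\Big\}.$$
*The epoch lasts as long as $x$ is present and $|A_t(x)|\ge k-1$. A new epoch starts at every time at which $x$ is present and no earlier epoch of $x$ continues.*

The choice of $\rho$ gives $|A_s(x)|\ge k-1$, so every epoch contains at least one release. Within an epoch, the candidate set only shrinks. Epochs can be computed online, and they depend on the input alone.

**Lemma 4** *The radii of all epochs of all individuals sum to at most $2\,OPT$.*

**Proof** Fix an optimal solution. The *charge* of $x$ at time $t$ is its generalization cost at that time, plus $\Delta$ if one of its pseudonyms is used for the last time at $t$. The charge is zero if $x$ is absent or $t>T$. All charges sum to $OPT$.

Consider an epoch $[s,e]$ of $x$ with radius $\rho$. We claim that $x$ is charged at least $\rho$ during $[s,e+1]$.

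If $\rho>\Delta$, the charge at time $s$ suffices, because $x$ is then published identically with $k-1$ other rows. If $\rho=\Delta$ and a pseudonym of $x$ is last used in $[s,e]$, the claim is immediate.

In the remaining case, $x$ has one pseudonym throughout $[s,e+1]$. The owners of $k-1$ other twins are present throughout this interval. Since the epoch did not continue to $e+1$, one of them is at total distance more than $\rho$ from $x$ over $[s,e+1]$. By Fact 2, the generalization cost of $x$ over this interval exceeds $\rho$.

For a fixed $x$, each time lies in at most two of the intervals $[s,e+1]$. The lemma follows. ■

**Idea Behind the Algorithm.** The static algorithm FOREST of Aggarwal et al. repeatedly lets the root of a small tree point to a near neighbor outside that tree. We keep such a forest from one release to the next. An edge from $x$ stays until its head ceases to be a candidate or the epoch of $x$ ends. Changes elsewhere in the forest never force its removal.

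The head is chosen at random, as in the marking algorithm for paging (Fiat, Karp, Luby, McGeoch, Sleator, and Young, 1991). An epoch then uses $O(\log n)$ edges in expectation, even though the other random choices determine which candidates are available. Finally, we turn the forest into clusters so that each edge costs $O(k)$ times the radius of its epoch.

**Outline of the Algorithm:** At each time $t$:

1. Update the epochs and repair the forest so that every tree has at least $k$ vertices.
2. Repair a partition of the trees into clusters of $k$ to $2k-1$ vertices. Give new pseudonyms to the members of new clusters only.
3. Generalize each cluster as little as possible to make its rows identical, and publish.

### 4.1 Algorithm for Maintaining the Forest

The forest is directed, and each vertex has at most one outgoing edge. Each tree therefore has exactly one vertex with no outgoing edge, its *root*. Before time 1 the forest is empty.

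**Algorithm REPAIR-FOREST** (at time $t$)

1. Remove every edge $x\to y$ for which the epoch of $x$ ended at $t-1$, or for which $y\notin A_t(x)$.
2. Discard the deleted individuals, which are now isolated. Add the inserted individuals as isolated vertices.
3. While some tree has fewer than $k$ vertices, let $x$ be its root. Choose $y$ uniformly among the members of $A_t(x)$ outside this tree, and add the edge $x\to y$.

The choice in Step 3 is always possible, since $x$ has at least $k-1$ candidates and its tree contains at most $k-2$ of them. Each new edge joins two different trees, so the loop terminates and creates no cycle.

**Lemma 5** *In any epoch of $x$, the expected number of edges chosen by $x$ is at most $H_n$.*

**Proof** List the initial candidates as $y_1,y_2,\dots$, in decreasing order of the last time in the epoch at which they are candidates. This order depends only on the input. Every $A_t(x)$ is an initial segment of the list, and $y_1,\dots,y_{k-1}$ remain candidates throughout the epoch.

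Suppose that $x$ is about to choose, and put $u=|A_t(x)|-k+2\ge1$. We show by induction on $u$ that, conditional on any past, the expected number of choices remaining in the epoch is at most $H_u$. The count includes the present choice.

Suppose that $x$ chooses $y_i$. If $i\le k-1$, there is no further choice. Otherwise, a further choice occurs only after $y_i$ ceases to be a candidate. At most $i-1$ candidates then remain, so the new value of $u$ is at most $i-k+1<u$. By induction, the expected number of further choices is at most $H_{\max\{0,\,i-k+1\}}$.

This bound is nondecreasing in $i$. The index $i$ is uniform on a subset of $\{1,\dots,u+k-2\}$ with at least $u$ elements. The average of the bound is therefore at most its average over the $u$ largest indices. So the expected number of choices is at most
$$1+\frac1u\sum_{v=0}^{u-1}H_v=H_u.\qquad■$$

### 4.2 Algorithm for Maintaining the Clusters

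Decomposing a tree afresh after each change could replace all of its pseudonyms. To keep the changes local, we maintain a cyclic order on each tree, as in the Euler tour trees of Henzinger and King (1999).

Let $\pi$ be a permutation whose cycles are the vertex sets of the trees. A new vertex starts as a fixed point. An *arc* is a sequence $x,\pi(x),\dots,\pi^j(x)$ of distinct vertices.

**Invariant:** For every edge, the two parts into which it separates its tree are arcs.

When an edge $x\to y$ is added, exchange $\pi(x)$ and $\pi(y)$. The two old cycles become complementary arcs of one cycle. For an old edge, the side that contains neither $x$ nor $y$ is still an arc, and so is its complement.

When an edge is removed, exchange the successors of the last vertices of its two arcs. This closes each arc into a cycle. For any other edge of that tree, the side away from the removed edge lies within one of the two arcs and remains an arc.

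Thus each addition or removal preserves the invariant and reassigns the successors of two vertices. Call a vertex *touched* at time $t$ if its successor is reassigned during REPAIR-FOREST. Since $k\ge2$, all inserted and deleted vertices are touched. Our clusters will be arcs, and a vertex of $V_t$ that is in no cluster is *loose*.

**Algorithm REPAIR-CLUSTERS** (at time $t$)

1. Dissolve every cluster that contains a touched vertex.
2. List the maximal arcs of loose vertices. For each listed arc with fewer than $k$ vertices, dissolve the cluster that follows it.
3. Cut every maximal arc of loose vertices into new clusters of $k$ to $2k-1$ consecutive vertices. A cycle that is entirely loose is opened at any point.

The clusters that survive Step 1 are still arcs. A short arc in Step 2 is not a whole cycle, because every tree has at least $k$ vertices, so a cluster does follow it. After Step 2, every maximal loose arc has at least $k$ vertices, so Step 3 is possible.

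**Lemma 6** *Suppose that $d_t$ edges are added or removed at time $t$, and let $F_t$ be the resulting forest. Release $t$ uses at most $12kd_t$ new pseudonyms, and its generalization cost is at most $4k\sum_{e\in F_t}w_t(e)$.*

**Proof** Let $z\le2d_t$ be the number of touched vertices. Step 1 dissolves at most $z$ clusters. It leaves at most $(2k-1)z$ loose vertices, including the inserted ones.

Consider a maximal loose arc that is not a whole cycle. Its last vertex is either touched or the last vertex of a dissolved cluster. There are therefore at most $2z$ such arcs, and Step 2 dissolves at most $2z$ further clusters. In all, at most $3(2k-1)z\le12kd_t$ vertices receive new pseudonyms.

By Fact 3, the generalization cost is at most $(2k-1)\sum_{x\in V_t}w_t(x,\pi(x))$. Bound each term by the weight of the tree path from $x$ to $\pi(x)$. By the invariant, each edge lies on exactly two of these paths. This gives the second bound. ■

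**Theorem 7** *For every $k\ge2$, every $\Delta\ge0$ and all generalization hierarchies, Dynamic $k$-Anonymity has a randomized online algorithm, running in polynomial time per release, whose expected cost is at most $56kH_n\cdot OPT$ on every fixed sequence of tables with between $k$ and $n$ rows. If the sequence is known in advance, a deterministic polynomial-time algorithm achieves cost at most $56k\cdot OPT$.*

**Proof** The members of a cluster receive their pseudonyms together, are published identically, and give up their pseudonyms together. The output is therefore $k$-anonymous. The algorithm stores $O(n^2)$ running sums of distances, and all steps take polynomial time.

Consider an edge $x\to y$ chosen in an epoch of radius $\rho$. It is added once and removed at most once. By Lemma 6, it accounts for at most $24k$ pseudonyms, which cost $24k\Delta\le24k\rho$. The vertex $y$ is a candidate at every release at which the edge is present, so the weights of the edge over these releases sum to at most $\rho$. The edge thus accounts for generalization cost at most $4k\rho$.

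By Lemmas 5 and 4, the expected total cost is at most
$$28k\,H_n\sum_{\text{epochs}}\rho\ \le\ 56k\,H_n\cdot OPT.$$

If the sequence is known in advance, let $x$ choose one of the candidates $y_1,\dots,y_{k-1}$ from the proof of Lemma 5. One of them always lies outside its tree. Each epoch then uses at most one edge, which removes the factor $H_n$. ■

## 5. Lower Bounds for Permanent Pseudonyms

The algorithm of Section 4 recovers from a poor grouping by paying for new pseudonyms. We first show what happens when this is impossible.

**Theorem 8** *For every $k\ge2$ and $0<\beta<1$ there are $n$, $M$, an alphabet, and a random sequence of tables with one attribute and no inserts or deletes, with the following property. With permanent pseudonyms, the optimum always reveals at least a $1-\beta$ fraction of the entries, while every online algorithm reveals at most a $\beta$ fraction in expectation.*

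**Proof** Put $b=\lceil k/\beta\rceil$, $\lambda=\ln(3/\beta)$, $Q=\lceil3\lambda b/\beta\rceil$ and $L=\lceil3/\beta\rceil$. Give $n=kQ^L$ rows random addresses as in Theorem 1.

There are $L$ phases. Phase $i$ has one release for each map from the rows to $\{1,\dots,b\}$. A row mapped to 1 holds a symbol of its own, and every other row holds the first $i$ digits of its address. Grouping by address reveals a fraction $(1-1/b)^k\ge1-\beta$ of the entries.

Fix an online algorithm and a row $x$. The class of $x$ is the set of rows with the same trace so far. Let $i$ be the first phase at the end of which this class has at most $\lambda b$ members. In each earlier phase, or in every phase if there is no such $i$, the row $x$ is revealed in at most a fraction $(1-1/b)^{\lambda b}\le\beta/3$ of the releases. Phase $i$ itself contains at most a $\beta/3$ fraction of all releases.

After phase $i$, the row $x$ can be revealed only if another member of its class has the same first $i+1$ digits. Conditional on the input so far, this has probability at most $\lambda b/Q\le\beta/3$. The three contributions sum to at most $\beta$. ■

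We now count revealed entries. For $K\ge k$, let $OPT_K$ be the largest number of entries that a $K$-anonymous solution reveals. An online algorithm has *ratio $c$ against $OPT_K$* if it maintains $k$-anonymity and reveals at least $OPT_K/c$ entries in expectation on every fixed sequence.

**Theorem 9** *Let $K\ge k$, $n\ge2K^2$ and $n^k\le M\le2^{n^{1/4}}$. Every randomized online algorithm has ratio $\Omega(k\log n\log M)$ against $OPT_K$. This holds with one attribute over an alphabet of size $n$ and no inserts or deletes.*

**Proof** Choose a prime $q$ with $n/(2K)\le q\le n/K$, so that $q\ge\sqrt{n/2}\ge K$. Take one row for each pair $(i,a)$, where $i$ ranges over $K$ fixed elements of $\mathbb F_q$ and $a\in\mathbb F_q$. Any remaining rows always hold symbols of their own.

There are $N=q^{k-1}$ polynomials over $\mathbb F_q$ of degree less than $k$ with zero constant term. In a column of *type* $f$, row $(i,a)$ has value $a-f(i)$. Each of these values occurs exactly $K$ times, so revealing all columns of one type on these rows is $K$-anonymous.

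For $f\ne f'$, the polynomial $f-f'$ takes each value at most $k-1$ times. So no $k$ rows agree on both types, and a row can be revealed in columns of only one type.

Each row thus faces the problem of picking a winner (Awerbuch, Azar, Fiat, and Leighton, 1996), which we pose at many scales. Put $L=\lfloor\frac12\log N\rfloor-1$ and $J=\lfloor\frac12\log M\rfloor-1$. Since $J\le\frac12n^{1/4}\le\sqrt N$, we can fix $J$ disjoint pools of $2^L$ types.

Round $j$ uses pool $j$ and has $L$ phases. In each phase, every surviving type is shown $2^j$ times, and then a uniformly random half of the types survive. After round $j<J$, the next round is played with probability $1/2$. At most $2^{L+J+2}\le M$ columns are used. The rest are filled with columns in which all values are distinct.

Round $j$ is the last with probability at least $2^{-j}$, and some type is shown $L2^j$ times in it. Hence $\mathbb E[OPT_K]\ge Kq\cdot JL$.

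Fix a deterministic algorithm and a row. If the row is first revealed in round $j$, its expected number of revealed entries is at most $2^j(1+\frac12+\frac14+\cdots)=2^{j+1}$. Let $p_j$ be the probability that it is first revealed in round $j$ when all $J$ rounds are played. Then $\sum_jp_j\le1$, and the expected number of its revealed entries is at most
$$\sum_j2^{-(j-1)}\,p_j\,2^{j+1}\le4.$$
The ratio is therefore at least $JL/4=\Omega(k\log n\log M)$. ■

## 6. Algorithm for Permanent Pseudonyms

We adapt the random thresholds of Awerbuch et al. (1996) to a setting in which many disjoint winners must be picked. The scale is guessed at random, as in Awerbuch, Bartal, Fiat, and Rosén (1994).

A set of individuals *agrees* on a column if all of them are present and have the same value. Let $N=\binom nk$ and $\ell=\lceil\log N\rceil+2$.

**Algorithm COMMIT**

1. Choose $u$ uniformly from the set consisting of $0$ and the powers $1,2,4,\dots$ of two that are at most $M$.
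2. Give each $k$-set $S$ an independent *level* $j_S\in\{1,\dots,\ell\}$, equal to $j$ with probability $2^{j-1}/(2^\ell-1)$.
3. Process the columns one at a time, and for each column examine the $k$-sets in a fixed order. When $S$ agrees for the $((j_S-1)u+1)$st time, *commit* it if it is disjoint from all sets committed so far.
4. In each column, reveal the entries of the committed sets that agree on it. Suppress everything else.

The members of a committed set have the same trace, and nobody else is revealed. The output is therefore $k$-anonymous.

**Theorem 10** *Given $n$ and $M$, Algorithm COMMIT runs in time $n^{O(k)}$ per column. For every $K\ge k$, its ratio against $OPT_K$ is*
$$O\Big(\frac{K}{K-k+1}\,k\log n\log (2M)\Big).$$

Fix an optimal $K$-anonymous solution. Let $\nu(R)$ be the number of individuals for whom it reveals at least $R$ entries, and put $\theta=(K-k+1)/K$.

**Lemma 11** *If $u=0$, the algorithm reveals at least $\theta\,\nu(1)$ entries. For each $u\ge1$, it reveals at least $\theta u\,\nu(\ell u)/4$ entries in expectation.*

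**Proof** Put $R=\max\{1,\ell u\}$. Consider a class $C$ of equal traces in the optimal solution, each with at least $R$ revealed entries. Every $k$-subset of $C$ reaches its threshold, and is then either committed or meets a committed set. So in the end at most $k-1$ members of $C$ lie outside the committed sets. Since $|C|\ge K$, at least a $\theta$ fraction lie inside. The number $Z$ of committed sets therefore always satisfies $Z\ge\theta\,\nu(R)/k$. Each committed set reveals at least $k$ entries, which settles the case $u=0$.

Let $u\ge1$. We may assume that $\nu(\ell u)>0$, so that $Z\ge1$. The expected number of sets of level 1 is $N/(2^\ell-1)\le1/2$. The expected number of committed sets of level at least 2 is thus at least $\mathbb E[Z]/2$.

Fix a set $S$ and the levels of all other sets. Suppose that $S$ is committed when its level is $j\ge2$, and lower its level to $j-1$. The execution is unchanged until $S$ reaches its new, earlier threshold. At that point $S$ is still disjoint from the committed sets, so it is committed. It then agrees on at least $u$ further columns.

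Level $j-1$ has half the probability of level $j$. Hence
$$\Pr[S\text{ is committed and revealed in at least }u\text{ columns}]\ \ge\ \tfrac12\Pr[S\text{ is committed and }j_S\ge2].$$
Summing over $S$, the expected number of revealed entries is at least $ku\,\mathbb E[Z]/4\ge\theta u\,\nu(\ell u)/4$. ■

In the optimal solution, an individual has either fewer than $\ell$ revealed entries, or between $\ell u$ and $2\ell u$ of them for some power of two $u\le M$. Therefore
$$OPT_K\le\ell\,\nu(1)+\sum_{u=1,2,4,\dots}2\ell u\,\nu(\ell u).$$
By Lemma 11, the expected numbers of revealed entries, summed over all choices of $u$, total at least $\theta\,OPT_K/(8\ell)$. There are at most $\log M+2$ choices, so the ratio is at most $8\ell(\log M+2)/\theta$. Since $\ell=O(k\log n)$, this proves Theorem 10.

## 7. Conclusion and further research directions

When pseudonyms can be replaced by unlinkable ones, the $O(k)$ guarantee for one table extends to any known sequence of inserts, deletes and updates. Online, against a sequence fixed in advance, we lose a further factor $O(\log n)$. For $n\ge4k^3$, no algorithm improves on this for all $\Delta$ by more than a factor $O(\min\{k,\log(k\log n)\})$. Closing this gap for growing $k$ is the first open problem. In particular, we do not know whether the ratio $O(k)$ is possible online when $n$ is polynomial in $k$.

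With permanent pseudonyms, we determined the ratio up to a constant in the range of Theorem 9, provided that $k$ is fixed or $K\ge2k$. For $K=k$ and growing $k$, the bounds differ by a factor of $k$. The case $M<n^k$ is also open.

Both models protect the link between a trace and its owner. As in the static case, twins may happen to share their sensitive values. It would be useful to maintain several distinct sensitive values in every cluster while keeping the guarantee of Theorem 7.
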